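# HOW FAR HAZARD RATE ORDERING CAN REPLACE LOG-CONCAVITY IN OPTIMAL PARTITIONING

Claude

*Autonomous unpublished manuscript*

*Abstract:* For a log-concave density and a convex loss, the equations for an optimal partition have at most one solution. This article examines what is left of that guarantee when the hazard rate is only assumed to be nondecreasing and the reversed hazard rate nonincreasing. Under squared loss, uniqueness then fails for every number of cells greater than two. Nevertheless, every solution has at most $e$ times the minimum expected loss, for every number of cells and every locally Lipschitz bowl-shaped loss. An example with a bounded, non-convex loss shows that $e$ is best possible. For convex losses the best constant is shown to lie between $1.08$ and $e$. If the differential inequality expressing the reversed hazard rate condition is relaxed by any factor greater than one, no constant works for all convex losses. We also give a bound in terms of the distance of a density from log-concavity, which is sharp for bowl-shaped losses and sharp within a factor of four for convex ones.

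*Key words and phrases:* Bi-log-concavity, likelihood ratio ordering, Lloyd's method, local minima, quantization.

## 1. Optimal Partitioning Without Uniqueness

Partitions of a distribution for quantization, stratification or selective assembly are usually computed by solving first-order equations, so it matters how good an arbitrary solution is. The question can be formulated as follows. Let $X$ have CDF $F$ and a density $f$ that is positive on $(a,b)$ and zero elsewhere, where $-\infty\le a<b\le\infty$. Write $\bar F=1-F$.

Call a loss $L\ge0$ *bowl-shaped* if it is locally Lipschitz, vanishes at $0$, and is nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$. This includes every finite, nonnegative convex loss with $L(0)=0$, symmetric or not. Partition limits $x_m$ and levels $d_m$ with
$$a=x_0<d_1<x_1<\cdots<d_M<x_M=b$$
have expected loss
$$D=\sum_{m=1}^M\int_{x_{m-1}}^{x_m}L(x-d_m)f(x)\,dx. \tag{1}$$
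They form a *solution* if
$$\int_{x_{m-1}}^{x_m}L'(x-d_m)f(x)\,dx=0,\qquad 1\le m\le M, \tag{2}$$
$$L(x_m-d_m)=L(x_m-d_{m+1}),\qquad 1\le m<M, \tag{3}$$
with the integrals in (2) absolutely convergent. Equation (2) is the first-order condition for $d_m$ to be the best level for its cell. Our upper bounds need only this condition, while in all our examples $d_m$ really is a best level. The examples are therefore fixed points of Lloyd's method.

Let $D_M^*$ be the infimum of $\mathrm E\min_m L(X-d_m^*)$ over all choices of $M$ levels $d_m^*$. Mease and Nair (2006) showed that the solution is unique if $L$ is convex and vanishes only at $0$, and $F$ has the increasing likelihood ratio (ILR) property, that is, $f$ is log-concave. They presented ILR as a strengthening of hazard rate ordering. They also showed, by an example with $M=2$, that a weaker condition proposed by Eubank (1988) does not give uniqueness.

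In this article we ask what hazard rates alone can deliver, as measured by the ratio $D/D_M^*$. Section 2 develops a comparison argument that bounds this ratio without passing through uniqueness. Section 3 shows that the ratio is at most $e$ if both $X$ and $-X$ have hazard rate ordering, and gives a second bound for densities that are nearly log-concave. Section 4 shows that both bounds are sharp over bowl-shaped losses for every $M\ge2$. Section 5 gives lower bounds for convex losses. In particular, Eubank's condition and an increasing hazard rate together still allow ratios of order $M^2$ under squared loss.

## 2. Hazard Rate Orderings and a Comparison Argument

The distribution $F$ is called *bi-log-concave* if its hazard rate $f/\bar F$ is nondecreasing and its reversed hazard rate $f/F$ is nonincreasing. By Theorem 1 of Dümbgen, Kolesnyk and Wilke (2017), this holds if and only if $f$ can be taken bounded and locally Lipschitz on $(a,b)$ with
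$$-f^2/\bar F\le f'\le f^2/F\quad\text{a.e.} \tag{4}$$
The class contains all ILR distributions, and also densities with arbitrarily many modes.

A second way to weaken ILR is to allow a fixed amount of violation. Suppose $\log f$ is locally absolutely continuous on $(a,b)$, with derivative $\psi$. Define
$$\Delta(f)=\sup\left\{\int_B\psi-\int_A\psi:\ A\text{ lies to the left of }B,\ |A|=|B|\right\}. \tag{5}$$
Here $|\cdot|$ is Lebesgue measure, and the sets are measurable and relatively compact in $(a,b)$. Thus $\Delta(f)=0$ exactly when $f$ is log-concave.

Both classes will be handled by the following lemma.

**Lemma 1.** *Suppose a function $H(t,z)$ on $(a,b)\times\mathbb R$ and a constant $C$ satisfy the following conditions.*

*(I) $H(t,z)$ is nonincreasing in $t$.*

*(II) $0\le H(t,z')-H(t,z)\le C[F(z')-F(z)]$ for $z<z'$. Also, $H(t,-\infty)\le0$ and $H(t,\infty)\ge1$.*

*(III) $[H(t,t+\delta)-F(t)]/f(t)$ is nonincreasing in $t$ for every real $\delta$.*

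*Then $D\le C D_M^*$ for every $M$, every bowl-shaped loss and every solution.*

For $H(t,z)=F(z)$ and $C=1$, condition (III) with $\delta>0$ says that the conditional hazard rate $f(t)/[F(t+\delta)-F(t)]$ is nondecreasing. This is the characterization of ILR noted by Mease and Nair. The lemma allows $F$ to be replaced by a family of functions indexed by $t$, at the price of the factor $C$. The role of $H$ is that of a calibration in the calculus of variations.

**Proof.** Take any levels $d_1^*\le\cdots\le d_M^*$ and put $\delta_m=d_m^*-d_m$. For $y>0$, let $\alpha<0<\beta$ be the possibly infinite endpoints of $\{L\le y\}$. Set $s_m=d_m+\alpha$ and $t_m=d_m+\beta$.

Let $I_m$ and $J_m$ be the indicators of $s_m>x_{m-1}$ and $t_m<x_m$. Terms with a zero indicator are omitted below. By (3), $J_m=I_{m+1}$ for $m<M$. Hence the probability that the solution incurs a loss greater than $y$ is
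$$P(y)=I_1F(s_1)+\sum_{m<M}J_m[F(s_{m+1})-F(t_m)]+J_M\bar F(t_M).$$
The probability that $\min_mL(X-d_m^*)>y$ is
$$P^*(y)=F(s_1+\delta_1)+\sum_{m<M}[F(s_{m+1}+\delta_{m+1})-F(t_m+\delta_m)]_++\bar F(t_M+\delta_M).$$

If $m<M$ and $J_m=1$, then $t_m<s_{m+1}$. Applying (I) and then (II) gives
$$H(s_{m+1},s_{m+1}+\delta_{m+1})-H(t_m,t_m+\delta_m)\le C[F(s_{m+1}+\delta_{m+1})-F(t_m+\delta_m)]_+.$$
For the two end terms, (II) gives $H(t,z)\le CF(z)$ and $1-H(t,z)\le C\bar F(z)$.

Now let $c_m=[H(d_m,d_m^*)-F(d_m)]/f(d_m)$, which does not depend on $y$. Since $s_m<d_m<t_m$, condition (III) gives
$$H(s_m,s_m+\delta_m)\ge F(s_m)+c_mf(s_m),\qquad H(t_m,t_m+\delta_m)\le F(t_m)+c_mf(t_m),$$
when $I_m=1$ and $J_m=1$ respectively. Combining these inequalities,
$$CP^*(y)\ge P(y)+\sum_{m=1}^Mc_m[I_mf(s_m)-J_mf(t_m)]. \tag{6}$$
The substitution $y=L(x-d_m)$ on each side of $d_m$ yields
$$\int_0^\infty I_mf(s_m)\,dy=-\int_{x_{m-1}}^{d_m}L'(x-d_m)f(x)\,dx,\qquad 
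\int_0^\infty J_mf(t_m)\,dy=\int_{d_m}^{x_m}L'(x-d_m)f(x)\,dx.$$
By (2) these are finite and equal. Integrating (6) over $y$ therefore gives $C\,\mathrm E\min_mL(X-d_m^*)\ge D$. ∎

## 3. Near-Optimality of All Solutions

Let $F$ be bi-log-concave, and write $v=\bar F/f$ and $w=F/f$ for the reciprocals of the two hazard rates. By (4) there is a measurable function $\rho$ with values in $[0,1]$ such that, almost everywhere,
$$\psi=\frac{\rho}{w}-\frac{1-\rho}{v},\qquad v'=-\frac{\rho}{F},\qquad w'=\frac{1-\rho}{\bar F}. \tag{7}$$
The last two identities follow from the first, since $v'=-1-\psi v$ and $w'=1-\psi w$. We first need a limit on how fast $f$ can rise.

**Lemma 2.** *Let $F$ be bi-log-concave. If $a<x<t<b$ and $t-x\le F(t)v(t)$, then $f(x)\ge f(t)e^{-\bar F(t)}$.*

**Proof.** Let $R=\int_x^t\rho$. Since $F(t)v(t)=\bar F(t)w(t)$, it follows from (7) that on $[x,t]$
$$w\ge w(t)-\frac{t-x-R}{\bar F(t)}\ge\frac{R}{\bar F(t)}.$$
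Hence $\log[f(t)/f(x)]\le\int_x^t\rho/w\le\bar F(t)$. The last step is trivial if $R=0$. ∎

**Proposition 1.** *If $F$ is bi-log-concave, then $D\le e\,D_M^*$ for every $M$, every bowl-shaped loss and every solution of (2) and (3).*

**Proof.** We construct $H$ for Lemma 1 with $C=e$, first for $z\le t$. Outside integrals and level sets, functions written without an argument are evaluated at $t$.

*Construction.* Let $f_t$ agree with $f$ up to $t$ and continue with a constant hazard rate, so that $f_t(x)=f(t)e^{-(x-t)/v(t)}$ for $x>t$. For $a<z\le t<b$ define
$$\Phi(t,z,\theta)=\int_z^\infty\min\{f_t(x),\theta\}\,dx-\theta v(t),\qquad G(t,z)=e\max_{\theta>0}\Phi(t,z,\theta).$$
Set $H=1-\min(G,1)$ for $a<z\le t$, and $H=0$ for $z\le a$.

With $\sigma=\max\{0,\log(f(t)/\theta)\}$, integrating the exponential part gives
$$\Phi=\int_z^t\min\{f(x),\theta\}\,dx+v\min\{f(t),\theta\}-\theta v(1-\sigma). \tag{8}$$
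The function $\Phi$ is concave in $\theta$. Its one-sided derivatives show that any maximizer satisfies
$$|\{x\in(z,t):f(x)>\theta\}|\le v(1-\sigma)\le|\{x\in(z,t):f(x)\ge\theta\}|. \tag{9}$$
The maximum is attained between $f(t)/e$ and $\max_{[z,t]}f$. Thus $\sigma\le1$ at a maximizer, and $G$ is locally Lipschitz. For $z=t$ the maximizer is $f(t)/e$, so $G(t,t)=\bar F(t)$.

At almost every $t$, differentiating (8) for fixed $\theta$ and using (7) gives
$$\frac{\partial\Phi}{\partial t}=\frac{\rho\,\theta(1-\sigma)}{F},\qquad \frac{\partial\Phi}{\partial z}=-\mu,\qquad\text{where }\mu=\min\{f(z),\theta\}. \tag{10}$$
The difference $G-e\Phi(\cdot,\cdot,\theta)$ is nonnegative and vanishes where $\theta$ is a maximizer. So along any line on which $z$ or $t-z$ is constant, the derivative of $G$ is almost everywhere $e$ times that of $\Phi$ at a maximizer. From now on, $\theta$ denotes a maximizer.

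*Conditions (I) and (II).* By (10), $G$ is nondecreasing in $t$, which gives (I). In particular $G(t,z)\ge\bar F(z)$, so $0\le H(t,z)\le F(z)$ and $H(t,z)\to0$ as $z\downarrow a$. For $z<z'\le t$ and every $\theta$, we have $0\le\Phi(t,z,\theta)-\Phi(t,z',\theta)\le F(z')-F(z)$. This gives (II) on $z\le t$.

*Condition (III).* Fix $\delta<0$ and put $z=t+\delta$. We must show that
$$\frac{F-H}{f}=\min\left\{\frac{G-\bar F}{f},\,w\right\}$$
is nondecreasing in $t$, where the right side is read as $w$ when $z\le a$. This function is continuous, and it is locally Lipschitz where $z>a$. Since $w$ is nondecreasing, it is enough to check the derivative where $z>a$ and $G<1$. By (7) and (10),
$$f\,\frac{d}{dt}\frac{G-\bar F}{f}=(1-\rho)\left[\frac Gv-e\mu\right]+\frac{\rho}{F}\Big[e\theta(1-\sigma)+f(1-G)-eF\mu\Big]. \tag{11}$$
We show that both brackets are nonnegative.

For the first, let $S=\{x\in(z,t):f(x)<\theta\}$. On $(z,t)$ we have $-f'(x)\le f(x)/v(x)\le f(x)/v(t)$ almost everywhere. Hence
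$$\int_Sf\ge-v\int_Sf'=v\,[\mu-\min\{f(t),\theta\}].$$
By (8) and the right side of (9), $\Phi\ge\int_Sf+v\min\{f(t),\theta\}\ge v\mu$, as required.

The second bracket is nonnegative if $\sigma\le\bar F$, because then $1-\sigma\ge F$, while $\mu\le\theta$ and $G<1$. Suppose instead that $\sigma>\bar F$. By Lemma 2, $f(x)>\theta$ at all points of $[z,t]$ within distance $Fv$ of $t$. Since $Fv>v(1-\sigma)$, the left side of (9) forces $t-z<Fv$. Thus $f(x)>\theta$ on all of $[z,t]$.

It follows that $\mu=\theta$, that $t-z=v(1-\sigma)$ by (9), and that $G=e\theta v$ by (8). The second bracket is then
$$e\theta(1-\sigma)+\theta e^{\sigma}-e\theta\bar F-e\theta F=\theta\,(e^\sigma-e\sigma)\ge0.$$

*The range $z\ge t$.* The distribution of $-X$ is also bi-log-concave. Let $\tilde H$ be the function just constructed for it, and set $H(t,z)=1-\tilde H(-t,-z)$ for $z\ge t$. This reflection preserves (I)–(III), and both definitions give $H(t,t)=F(t)$. The conditions therefore hold everywhere, and Lemma 1 applies. ∎

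The same lemma shows that the log-concave theory is stable under perturbation.

**Proposition 2.** *If $\log f$ is locally absolutely continuous and $\Delta(f)<\infty$, then $D\le e^{\Delta(f)}D_M^*$ for every $M$, every bowl-shaped loss and every solution of (2) and (3).*

**Proof.** For $t,x\in(a,b)$ define
$$g_t(x)=\begin{cases}f(t)\sup\{\exp(\int_S\psi):S\subset[t,b),\ |S|=x-t\},&x\ge t,\\[2pt] f(t)\sup\{\exp(-\int_S\psi):S\subset(a,t],\ |S|=t-x\},&x\le t,\end{cases}$$
with $S$ relatively compact in $(a,b)$. Put $g_t=0$ outside $(a,b)$. On each side of $t$ this amounts to sorting the slopes of $\log f$, so $g_t$ is log-concave there, and in particular measurable.

Taking $S$ to be the interval between $t$ and $x$ shows that $g_t\ge f$. Any other $S$ exchanges part of this interval for a set of equal measure lying beyond $x$. Thus (5) gives $g_t\le e^{\Delta(f)}f$. Consequently
$$H(t,z)=F(t)+\int_t^zg_t=F(z)+\int_t^z(g_t-f)$$
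satisfies (II) with $C=e^{\Delta(f)}$.

If $t'<t\le x$, adjoining $[t',t)$ to $S$ shows that $g_{t'}(x)\ge g_t(x)$. Similarly, $g_{t'}(x)\ge g_t(x)$ if $x\le t<t'$. The second expression for $H$ now gives (I).

Finally, $[H(t,t+\delta)-F(t)]/f(t)=\int_0^\delta g_t(t+s)/f(t)\,ds$. As $t$ increases, the family of admissible sets $S$ shrinks when $s>0$ and grows when $s<0$. This gives (III). ∎

Earlier guarantees for solutions of (2) and (3) were obtained by proving uniqueness. For log-concave densities this goes back to Fleischer (1964), Trushkin (1982) and Kieffer (1983), and Mease and Nair (2006) covered asymmetric convex losses. The later extensions to dual quantizers (Jourdain and Pagès (2021)) and to Bregman divergences (Boutoille and Pagès (2025)) keep the assumption of log-concavity. Uniqueness is also known for some special classes of densities that are not log-concave (Chow (1982) and Fort and Pagès (2002)). For $M=1$, the link between log-concavity and bowl-shaped losses is essentially the strong unimodality theorem of Ibragimov (1956).

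Without any assumption on the distribution, fixed points of Lloyd's method can be arbitrarily poor even on the line (Kanungo et al. (2004)). We are not aware of an earlier bound on $D/D_M^*$ under hazard rate conditions, or of one outside the log-concave class that is uniform in both $M$ and $L$.

## 4. Sharpness of the Bounds

In selective assembly, a product whose clearance is out of tolerance may simply be scrapped, so that the loss stops growing. Losses of this kind show that neither bound can be improved.

**Proposition 3.** *Fix $M\ge2$ and $\Delta>0$. There are nonincreasing densities with $\Delta(f)=\Delta$, losses of the form $L(z)=\min(1,|z/c|^p)$, and solutions for which $D/D_M^*$ is arbitrarily close to $e^\Delta$. These solutions are local minima of the expected loss. For $\Delta=1$ the distributions are bi-log-concave.*

**Proof.** Take $0<c<\Delta/[2(M-1)]$, $p\ge1$ and $T>\max(\Delta,2Mc)$. Let
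$$f(x)\propto\begin{cases}e^{-x},&0<x\le T,\\ e^{-T},&T\le x<T+\Delta.\end{cases}$$
Normalizing constants cancel in ratios and are omitted here and below. Since $\psi=-1$ on the first piece and $\psi=0$ on the second, $\Delta(f)=\Delta$. For $\Delta=1$ the hazard rate is $1$ up to $T$ and $1/(T+1-x)$ afterwards. The reversed hazard rate decreases because $f$ is nonincreasing.

Use $(0,T]$ as the first cell. Divide the flat piece into $M-1$ equal cells, with levels at their midpoints. The function $d\mapsto\int_0^TL(x-d)e^{-x}dx$ is nonincreasing for $d\le0$, has negative derivative at $0$, and is nondecreasing for $d\ge c$. It therefore has a global minimizer $d_1\in(0,c]$.

Now (2) holds in every cell, and both sides of (3) equal $1$. The intervals $[d_m-c,d_m+c]$ are disjoint, and for $m\ge2$ they lie in the interior of the flat piece. Hence the solution is a local minimum.

The loss equals $1$ on $(2c,T)$, so $D\ge e^{-2c}-e^{-T}$. As $p\to\infty$, the expected loss of the levels $d_m^*=(2m-1)c$ tends to the mass to the right of $2Mc$, which is $e^{-2Mc}+(\Delta-1)e^{-T}$. The ratio of these two quantities tends to $e^{2(M-1)c}$ as $T\to\infty$. Finally, let $c$ increase to $\Delta/[2(M-1)]$. ∎

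## 5. Lower Bounds for Convex Losses

The loss in Proposition 3 is not convex. The following examples show how much of the same behavior occurs for the losses considered by Mease and Nair.

### A. The hazard rate conditions cannot be relaxed

Eubank's condition is that $f(F^{-1}(u))$ be log-concave. The derivative of its logarithm is $-(1/f)'$ evaluated at $F^{-1}(u)$, so the condition says that $1/f$ is convex.

**Proposition 4.** *Let $L(z)=|z|^r$ with $r\ge2$, and let $M\ge2$. Over distributions that have an increasing hazard rate and satisfy Eubank's condition, the supremum of $D/D_M^*$ over solutions is at least $\frac12(M/r)^r$. For $r>2$ this remains true under the further restriction*
$$f'\le\frac{r-1}{r-2}\cdot\frac{f^2}{F}. \tag{12}$$

For squared loss the lower bound is $M^2/8$. The factor in (12) tends to $1$ as $r\to\infty$. So if the right side of (4) is multiplied by any number greater than $1$, Proposition 1 fails for every constant, even among convex losses.

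**Proof.** For large $K$ put $R=K^{2(r-1)/3}$. Let $f\propto(1+K|x|)^{1-r}$ on $(-R,0]$ and $f\propto1$ on $[0,1)$. This density is nondecreasing, so its hazard rate increases, and $1/f$ is convex. For $r>2$ and $x<0$, the mass to the left of $x$ is at most $(1+K|x|)^{2-r}/[K(r-2)]$, which gives (12).

For $1/(2M)\le c\le1/(2M-1)$, give the last $M-1$ cells width $2c$, with levels at their midpoints. Put $d_1=x_1-c=1-(2M-1)c$. The only equation left to check is (2) for $m=1$, namely
$$c^r-d_1^r=r\int_0^R(x+d_1)^{r-1}(1+Kx)^{1-r}dx.$$
The right side is positive. It tends to $0$ uniformly in $c$, because $K^{1-r}R\to0$. The left side runs from $0$ to $(2M-1)^{-r}$, so a solution exists for large $K$.

Let $N=K^{1-r}R^2$, which tends to infinity. Then
$$D\ge\int_0^Rx^r(1+Kx)^{1-r}dx\sim N/2.$$
Compare with the levels $-R(j/M)^r$, $0\le j<M$. For $0<y<1$, the point $-Ry^r$ is within $Rry^{r-1}/M$ of one of them, and the density there is at most $(KRy^r)^{1-r}$. The interval $[0,1)$ contributes at most $1$. Hence
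$$D_M^*\le1+N(r/M)^r\int_0^1ry^{r-1}dy=1+N(r/M)^r,$$
and the result follows as $K\to\infty$. ∎

### B. Bi-log-concavity does not give optimality

**Proposition 5.** *(i) Under squared loss, for every $M\ge3$ there is a bi-log-concave distribution with a solution that is not optimal. In particular, the solution is not unique.*

*(ii) Under absolute error loss, for every sufficiently large $M$ there is a bi-log-concave distribution with a solution for which $D>1.08\,D_M^*$.*

**Proof.** (i) Let $\ell=2(M-2)$. Take $f$ proportional to $e^x$ for $x\le0$, to $1-\epsilon\sin^2(\pi x/2)$ on $[0,\ell]$, and to $e^{\ell-x}$ for $x\ge\ell$. Then (4) holds for small $\epsilon>0$. The limits $x_m=2m-2$ and levels $d_m=2m-3$ form a solution.

If all the levels are translated by $s$, the second derivative of the expected loss at $s=0$ is
$$2\int f-4\sum_{m=1}^{M-1}f(x_m)=-2\epsilon(M-2)<0.$$
So this solution is not optimal. An optimal partition exists and is also a solution (Graf and Luschgy (2000, Sec. 4)).

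(ii) Fix a small $\eta>0$. Let $X=Q(U)$, where $U$ is uniform on $(\eta,1-\eta)$ and $q=Q'$ satisfies
$$(\log q)'=-\frac1u+\frac{\chi(u)}{u(1-u)},\qquad0\le\chi\le1.$$
Then $uq$ is nondecreasing and $(1-u)q$ is nonincreasing. The same holds for $w=(u-\eta)q$ and $v=(1-\eta-u)q$ respectively, so $X$ is bi-log-concave.

Let $\omega(u)=u^{-1/8}(1-u)^{-3/8}$. Choose $\eta=u_0<\cdots<u_M=1-\eta$ so that $\omega$ has the same integral over each $[u_{m-1},u_m]$, and let $c_m$ be the midpoint of that interval. Put $x_m=Q(u_m)$ and $d_m=Q(c_m)$. The levels are conditional medians, so (2) holds. Equation (3) becomes
$$\int_{c_m}^{u_m}q=\int_{u_m}^{c_{m+1}}q. \tag{13}$$

Write $h=u_m-c_m$ and $h'=c_{m+1}-u_m$. On $[c_m,c_{m+1}]$, let $\chi$ be the indicator of $[u_m-\beta h,u_m+\beta h']$, where $0\le\beta\le1$. Uniformly in $m$ and $\beta$, the logarithm of the ratio of the right side of (13) to the left side is
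$$\log\frac{h'}h+h\left[-\frac1{u_m}+\frac{2\beta-\beta^2}{u_m(1-u_m)}\right]+O(M^{-2})
=h\,\frac{2\beta-\beta^2-3/4}{u_m(1-u_m)}+O(M^{-2}).$$
Here we used $\log(h'/h)=-2h(\log\omega)'(u_m)+O(M^{-2})$. The ratio is continuous in $\beta$ and depends only on $\chi$ within $[c_m,c_{m+1}]$. So for large $M$, each equation (13) is solved exactly by some $\beta=\beta_m=\frac12+O(1/M)$.

Put $\chi=\frac12$ on the two outermost half-cells. With a suitable scale factor, $q$ then converges uniformly to $q_0=[u(1-u)]^{-1/2}$ as $M\to\infty$. Riemann sums over $(\eta,1-\eta)$ give
$$4M(1-2\eta)D\to\int\omega\int\frac{q_0}{\omega}.$$
The partition built in the same way from $\sqrt{q_0}$ in place of $\omega$ gives the limit $(\int\sqrt{q_0})^2$. As $\eta\to0$, the ratio of these two limits tends to
$$\left[\frac{\Gamma(7/8)\,\Gamma(5/8)}{\Gamma(3/4)^2}\right]^2=1.083\ldots,$$
which proves (ii). ∎

### C. Densities at a given distance from log-concavity

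**Proposition 6.** *Let $\Delta>0$. Over all $M$, all densities with $\Delta(f)=\Delta$, and all symmetric convex losses vanishing only at $0$, the supremum of $D/D_M^*$ over solutions is at least $\cosh^2(\Delta/2)$, which exceeds $e^\Delta/4$.*

**Proof.** Put $K=e^\Delta$, $M=2k$ and $\eta=1/k$. Begin with $L(z)=(|z|-1)_+$ and a density proportional to $1$ on $(-2k(1+\eta),0)$ and to $K$ on $(0,2k(1+\eta))$. The equal width partition is a solution, with $D=k(1+K)\eta^2$.

Compare with $k$ cells of width $2(1+\eta_1)$ followed by $k$ cells of width $2(1+\eta_2)$, where $\eta_1=2K\eta/(1+K)$ and $\eta_2=2\eta/(1+K)$. Of the first $k$ cells, only the last reaches past $0$. Thus
$$D_M^*\le(k+K)\eta_1^2+kK\eta_2^2.$$
As $k\to\infty$, the ratio of $D$ to this bound tends to Kantorovich's constant $(1+K)^2/(4K)=\cosh^2(\Delta/2)$.

To meet the stated conditions, add $\epsilon z^2$ to $L$ and replace the jump in $f$ by a linear rise on $(0,\epsilon)$. Then $\Delta(f)=\Delta$. Only equation (2) for cell $k+1$ is disturbed, and it is restored by moving $x_{k+1}$ by $o(1)$ as $\epsilon\to0$. Give the later cells width $2(x_{k+1}-d_{k+1})$ and move $b$ accordingly. For fixed $k$, both expected losses change by $o(1)$. ∎

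We have not determined the best constants for convex losses. By the results above, they lie between $1.08$ and $e$ for bi-log-concave distributions, and between $\cosh^2(\Delta/2)$ and $e^\Delta$ for densities with $\Delta(f)=\Delta$.
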